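# Non-Critical Limits of Learning Dynamics in Zero-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the Stackelberg gradient dynamics can come to rest in a zero-sum game. Their stable critical points are known to be Stackelberg equilibria. However, the leader inverts the follower's Hessian, so the vector field has poles and a limit need not be a critical point. We show that open sets of initial conditions can converge, with updates tending to zero, to points at which the cost has nonzero gradient and the follower is not best responding. For generic games of any dimension, we classify all such limits by an explicit eigenvalue test. They survive perturbation of the game, occur at every learning rate ratio and regularization level, and attract noisy iterates with suitable decreasing stepsizes. We give a polynomial game in which simultaneous gradient play finds the equilibrium from every initial condition, while the Stackelberg dynamics miss it from an entire half-plane. In every isotropic Gaussian game with scalar actions, the expected number of these attractors is at least $1/\pi$ times that of Stackelberg equilibria.

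## 1 Introduction

Many learning problems are games with an order of play, and a central goal is to design dynamics whose limits are equilibria. Fiez, Chasnov, and Ratliff [8] study a leader who descends its total derivative against a gradient-playing follower. In zero-sum games, every stable critical point of these dynamics is a differential Stackelberg equilibrium [8, Proposition 1]. This property is a main reason to prefer them to simultaneous gradient play.

To pass from critical points to limits, one uses continuity of the vector field. The Stackelberg vector field has poles wherever the follower's Hessian is singular. Such poles lie on the boundary of the follower's reaction set whenever a local best response disappears as the leader moves. This raises a question: *can the leader's correction term hold the game at one of its own poles, and if so, at which ones?*

It can. Near such a point the correction is a ratio of two small quantities, and the dynamics can tune this ratio until it cancels the leader's gradient.

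**Contributions.** We call the points where this cancellation is possible *singular rest points*, and attach to each a *reduced Jacobian* computed from three derivatives of the cost.

- A non-degenerate singular rest point attracts a set of positive measure if and only if the eigenvalue of its reduced Jacobian with least real part is real and positive (Theorem 1).
- In a generic game, almost every trajectory that converges with bounded updates ends at a stable critical point or at a singular rest point passing this test (Theorem 2).
- These attractors exist in open sets of games of every dimension, with arbitrary leader curvature and arbitrary signs of the follower's remaining curvatures (Corollary 1). They also attract the stochastic learning rule (Theorem 3).
- They can capture a half-plane in a game that simultaneous gradient play solves globally (Proposition 5). We compute exactly how common they are in scalar Gaussian games (Theorem 4).

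**Related Work.** The zero-sum dynamics go back to Evtushenko [7], as noted in [22]. The guarantees for them in [8, 9, 22], and for Follow-the-Ridge in [20], require an invertible follower Hessian. Our results are consistent with these theorems and describe the limits that the hypothesis excludes. Recent methods [5, 12] allow a singular follower Hessian, but their stability results concern critical points of the cost. Hsieh et al. [11] exhibit non-critical attracting cycles of first-order methods. The attractors here are single points, and a test on the size of the update reports convergence at them.

Bolte et al. [3] and Jiang et al. [13] show that degenerate follower responses cannot be perturbed away. The former analyze gradient methods away from such points, and the latter design a smoothed algorithm. Mirrlees [17] showed that replacing the follower's problem by its first-order condition creates false solutions. Without regularization, singular rest points are stationary points of that relaxation, and we determine which of them learning selects.

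Our local analysis uses ideas from differential-algebraic equations. Beardmore and Laister [2] obtain a quasilinear normal form and invariant manifolds at singular equilibria, and Riaza and Zufiria [18] study their stability. The extraneous singularities of Newton flows [4] are an older relative. We do not claim the desingularization technique as new.

**Organization.** Section 2 defines singular rest points and discusses their meaning. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 concludes. The algebraic and stochastic proofs are in the appendices.

## 2 Preliminaries

The leader chooses $x_1\in\mathbb R^m$ to minimize $f\in C^\infty(\mathbb R^d)$, and the follower chooses $x_2\in\mathbb R^n$ to maximize it, where $d=m+n$. Gradients are column vectors. Throughout, we fix a learning rate ratio $\tau>0$ and a regularization parameter $\eta\ge0$.

### 2.1 Stackelberg Dynamics and Singular Rest Points

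Write
$$B=D_{12}f,\qquad H=\eta I-D_2^2f,\qquad \Omega=\{\det H\ne0\},\qquad \mathcal M=\{D_2f=0\}.$$
The Stackelberg dynamics on $\Omega$ are
$$\dot x=V(x)=\big(-\tau Df(x),\ D_2f(x)\big),\qquad Df=D_1f+Bv,\qquad v=H^{-1}D_2f. \tag{1}$$
The case $\eta>0$ is the regularized update of [8, Appendix C].

The zeros of $V$ are the critical points of $f$ in $\Omega$. Such a point is *stable* if the spectrum of $-DV$ lies in the open right half-plane. For $\eta=0$, this matrix is block triangular with diagonal blocks $\tau(D_1^2f+BH^{-1}B^\top)$ and $H$. The stable critical points are then exactly the *differential Stackelberg equilibria*, at which both blocks are positive definite [8].

A *trajectory* is a solution of (1) in $\Omega$ defined for all $t\ge0$. The *basin* of a point is the set of initial conditions of trajectories converging to it.

**Definition 1 (Singular Rest Point).** A point $x^*$ with $D_1f(x^*)\ne0$ is a *singular rest point* if, for some $v^*\in\mathbb R^n$,
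$$D_1f+Bv^*=0,\qquad Hv^*=0,\qquad D_2f=0\qquad\text{at }x^*. \tag{2}$$
It is a *singular attractor* if its basin has positive Lebesgue measure.

Necessarily $v^*\neq0$, so $x^*\notin\Omega$. Still, (2) has as many equations as unknowns. This is due to the zero-sum structure: the right-hand side of the leader's linear system $Hv=D_2f$ vanishes whenever the follower is at rest.

Suppose $\ker H(x^*)$ is a line, so that $v^*$ is unique. Put $e=v^*/\|v^*\|$, and let $L$ be the Hessian at $x^*$ of $f+\langle v^*,D_2f\rangle$. With $H^\dagger$ the pseudoinverse, define at $x^*$
$$A=\begin{bmatrix}\tau(L_{11}+BH^\dagger L_{21})&\tau(L_{12}+BH^\dagger L_{22})\\-B^\top&H-\eta I\end{bmatrix},\quad b=\begin{bmatrix}Be\\0\end{bmatrix},\quad q=L\begin{bmatrix}0\\e\end{bmatrix},\quad\delta=q^\top b.$$

**Definition 2 (Reduced Jacobian).** If $\delta\ne0$, the *reduced Jacobian* is the following map of the hyperplane $q^\perp$ to itself:
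$$J=(I-bq^\top/\delta)\,A\big|_{q^\perp}.$$
An eigenvalue of least real part is called *leading*. The singular rest point is *non-degenerate* if:

- **(N1)** $\dim\ker H=1$ and $\delta\ne0$.
- **(N2)** The eigenvalues of $J$ are simple and off the imaginary axis, and two of them share a real part only if they are conjugate.
- **(N3)** A leading eigenvector $\xi=(\xi_1,\xi_2)$ satisfies $e^\top\xi_2\ne0$.

**Overview of Analysis Techniques.** Near a singular rest point, the unbounded part of $V$ acts along a single direction field. On one side of the pole it pushes the state onto a hypersurface, where the motion is smooth with linearization $-J$. A trajectory must approach $x^*$ without meeting the pole, so it cannot spiral. This is why the leading eigenvalue must be real as well as positive.

### 2.2 Connections and Implications

A singular rest point is never a local minimax point, since those are critical points of $f$ [14]. If $\eta>0$, then $D_2^2f\,e=\eta e$, so the follower is not at a local maximum. The same conclusion holds for $\eta=0$ unless the third derivative of $f$ along $(0,e)$ vanishes.

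For $\eta=0$, the equations (2) are the Lagrange conditions for $f|_{\mathcal M}$. We will see that $\delta>0$ is the case in which attraction comes from the side where the small eigenvalue of $H$ is positive. With a scalar follower and a slow leader, the spectrum of $J$ then has a variational meaning.

**Proposition 1.** *Let $n=1$, $\eta=0$, and $\delta>0$. For all sufficiently small $\tau$, the spectrum of $J$ lies in the open right half-plane if and only if $f|_{\mathcal M}$ has a positive definite Hessian at $x^*$.*

In general there is no such interpretation, because third derivatives can place the spectrum at will.

**Proposition 2.** *Let $x^*$ be a singular rest point at which no eigenvector of $H$ is orthogonal to $B^\top D_1f$. Let $0<\mu_1<\dots<\mu_{d-1}$ with $\mu_1\notin\operatorname{spec}(H-\eta I)$. Then there is a cubic form $P$ such that $x^*$ is a non-degenerate singular rest point of $f+P(x-x^*)$ with $\operatorname{spec}(J)=\{\mu_1,\dots,\mu_{d-1}\}$.*

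Both proofs are in Appendix A.1.

## 3 Convergence Analysis

The global classification uses the following conditions.

**Assumption 1.**

- **A1a.** At every point of $\mathcal M$, $B$ is injective on $\ker H$.
- **A1b.** Every critical point of $f$ lies in $\Omega$ and is a hyperbolic zero of $V$.
- **A1c.** Every singular rest point is non-degenerate.
- **A1d.** If $m\le2$, then $\dim\ker H\le1$ on $\mathcal M$.

Unlike invertibility of $H$ on $\mathcal M$, these conditions are generic. The proof is in Appendix A.2.

**Proposition 3.** *For every smooth $f$ and almost every polynomial $P$ of degree at most three, $f+P$ satisfies Assumption 1.*

### 3.1 Learning Near a Singular Rest Point

**Lemma 1.** *Let $x^*$ be a singular rest point satisfying (N1). There are smooth coordinates $z=(s,w)\in q^\perp\times\mathbb R$ centered at $x^*$ in which $\Omega=\{\ell\ne0\}$ and (1) reads*
$$\dot s=F(s,w),\qquad \dot w=G(s,w)-\frac{w}{\ell(s,w)}. \tag{3}$$
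*The functions $F,G,\ell$ are smooth and vanish at $0$, and $D_sF(0)=-J$. If $x^*$ is non-degenerate, then $D_s\ell(0)\xi\ne0$ for a leading eigenvector $\xi$.*

*Proof.* Near $x^*$, the matrix $H(x)$ has a smooth simple eigenvalue $h(x)$ and a smooth unit eigenvector $e(x)$, with $h(x^*)=0$ and $e(x^*)=e$. Let $R(x)$ be the inverse of $H(x)$ on $e(x)^\perp$, extended by zero on $e(x)$. It is smooth, and $R(x^*)=H^\dagger$.

Put $g=D_2f-Hv^*$ and $w=e(x)^\top g$. Then $v=v^*+Rg+(w/h)e(x)$, so
$$V=X+\frac whY,\qquad X=\big(-\tau(D_1f+Bv^*+BRg),\ D_2f\big),\qquad Y=\big(-\tau Be(x),\,0\big). \tag{4}$$
At $x^*$ we have $g=0$ and $Dg=[L_{21}\ L_{22}]$. Hence $X=0$, $DX=-A$, $Y=-\tau b$, and $\nabla w=q$ there. In particular, $\langle\nabla w,Y\rangle=-\tau\delta\ne0$.

The flow-box theorem gives a smooth map $s$ into $q^\perp$, constant along the orbits of $Y$, with $s(x^*)=0$ and $Ds(x^*)=I-bq^\top/\delta$. The pair $(s,w)$ is a chart. In it, (3) holds with
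$$F=Ds\,X,\qquad G=\langle\nabla w,X\rangle,\qquad \ell=-h/\langle\nabla w,Y\rangle,$$
and $D_sF(0)=-J$.

Finally, let $J\xi=\mu\xi$. Then $(A\xi)_2=\mu\xi_2$, and differentiating $w$ gives
$$0=Dw\,\xi=-\mu\,e^\top\xi_2-\|v^*\|\,Dh\,\xi.$$
Since $D\ell=Dh/(\tau\delta)$ at $x^*$, the last claim follows from (N2) and (N3). ∎

Although $V$ is unbounded near $x^*$, the updates vanish along any trajectory that converges there.

**Lemma 2.** *If a solution of (3) tends to $0$ as $t\to\infty$, then so does its velocity.*

*Proof.* It suffices to show that $r=w/\ell$ tends to $0$. At times when $|r|\le1$, equation (3) gives
$$\ell\dot r=-r+\partial_w\ell(0)\,r^2+o(1)\qquad(t\to\infty).$$
Fix a small $\epsilon>0$. Since $\ell$ has constant sign along the solution, $\dot r$ eventually has a fixed nonzero sign on each of the levels $r=\pm\epsilon$. Thus one of $r>\epsilon$, $r<-\epsilon$, or $|r|<\epsilon$ holds for all large $t$. The first two are impossible, because $\dot w=G-r$ while $w$ and $G$ tend to $0$. ∎

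**Theorem 1.** *Let $x^*$ be a non-degenerate singular rest point with leading eigenvalue $\mu$.*

*(a) If $\mu$ is real and positive, the basin of $x^*$ contains a truncated open cone with vertex $x^*$, on which convergence is exponential.*

*(b) Otherwise, the basin has measure zero.*

*Proof.* We use only (N2) and the conclusions of Lemma 1.

(a) Choose linear coordinates $s=(a,y)\in\mathbb R\times\mathbb R^{d-2}$ such that $J=\operatorname{diag}(\mu,J')$, $\partial_a\ell(0)=1$, and $\langle y,J'y\rangle\ge(\mu+2\kappa)\|y\|^2$ for some $\kappa>0$. For small $\theta>0$, let
$$K=\{0<a\le\theta^3,\ \ \|y\|\le\theta a,\ \ |w|\le\theta^2a\}.$$
Let $K'$ be the same set with the three upper bounds doubled. On $K'$, with constants independent of $\theta$,
$$\ell=a(1+O(\theta)),\qquad F=-(\mu a,\,J'y)+O(\theta^2a),\qquad G=O(a). \tag{5}$$
On the faces $\|y\|=\theta a$ and $|w|=\theta^2a$ of $K$, respectively,
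$$\frac d{dt}\log\frac{\|y\|}a\le-2\kappa+O(\theta)<0,\qquad \frac d{dt}\log\frac{|w|}a\le O(\theta^{-2})-\frac1{2\theta^3}<0.$$
Also $-2\mu a\le\dot a\le-\mu a/2$ on $K$. So a solution starting in $K$ stays there, keeps $\ell>0$ for all finite times, and converges exponentially.

(b) Multiplying (3) by $\ell$ gives the smooth field $Z=(\ell F,\ \ell G-w)$, with $DZ(0)=\operatorname{diag}(0,\dots,0,-1)$. By Takens' theorem (Appendix A.3), there is a $C^3$ product chart $(\sigma,u)$ in which $Z$ has the form
$$\sigma'=Z^c(\sigma),\qquad u'=-\lambda(\sigma)u,\qquad\lambda\ge\tfrac12.$$
The hypersurface $W=\{u=0\}$ is a graph $w=\varphi(s)$ with $D\varphi(0)=0$. Let $\pi(\sigma,u)=(\sigma,0)$, and let $\bar F(s)$ and $\bar\ell(s)$ be the restrictions of $F$ and $\ell$ to $W$.

Consider a trajectory $z(t)$ that stays in the chart and tends to $0$. The time $\vartheta=\int_0^t dt'/|\ell|$ ranges over $[0,\infty)$. If $\ell<0$ along the trajectory, then in this time it follows $-Z$. Boundedness then forces $u\equiv0$, so $z(0)\in W$.

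If $\ell>0$, it follows $Z$. So does $\bar z=\pi(z)$, and $\|z-\bar z\|=O(\exp(-\vartheta/2))$. The original time is unbounded, so $\int_0^\infty\ell(z)\,d\vartheta=+\infty$. It follows that $\int_0^\infty\ell(\bar z)\,d\vartheta=+\infty$.

On $W$ the field $Z$ reads $s'=\bar\ell\bar F$, so zeros of $\bar\ell$ are equilibria. Therefore $\ell(\bar z)$ is always positive. Undoing the time change shows that $\pi(z(0))$ belongs to the set
$$E=\{\text{initial points of solutions of }\dot s=\bar F(s)\text{ with }s(t)\to0\text{ and }\bar\ell(s(t))>0\text{ for all }t\ge0\}.$$

We claim that $E$ is null in $W$. If $\operatorname{Re}\mu<0$, this follows from the stable manifold theorem, since $D\bar F(0)=-J$.

The remaining case is $\operatorname{Re}\mu>0$ with $\mu\notin\mathbb R$. Take the chart small enough for Hartman's $C^1$ linearization of $\bar F$ (Appendix A.3). Let $\operatorname{Re}(c\,\xi)$ be the component of the linearized initial point in the leading invariant plane. Then
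$$\exp(t\operatorname{Re}\mu)\,\bar\ell(s(t))=\operatorname{Re}\big(c\exp(-it\operatorname{Im}\mu)\,D_s\ell(0)\xi\big)+o(1).$$
This changes sign unless $c=0$, a condition of codimension two. The claim follows.

Thus $z(0)$ lies in the null set $W\cup\pi^{-1}(E)$. The basin is covered by the preimages of this set under the time-$j$ maps of (1), $j\in\mathbb N$. These maps are diffeomorphisms onto their images, so the basin is null. ∎

**Lemma 3.** *Non-degenerate singular rest points are countable. Each persists under $C^3$-small perturbations of $f$, and so does the outcome of the test in Theorem 1.*

*Proof.* The pair $(x^*,v^*)$ is a zero of
$$(x,v)\mapsto(D_1f+Bv,\ D_2f-Hv,\ D_2f).$$
Let $(\xi,\nu)$ lie in the kernel of its derivative. The second block gives $(L\xi)_2=H\nu$, so $q^\top\xi=0$ and $\nu=H^\dagger(L\xi)_2+ce$ for some $c$. The other blocks give $A\xi=-\tau cb$. Hence $J\xi=0$, which forces $\xi=0$ and $c=0$.

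The zero is therefore isolated, and it persists by the implicit function theorem. Conditions (N1)–(N3) are open among singular rest points, and a simple real eigenvalue remains real. ∎

Combining Proposition 2, Theorem 1, and Lemma 3 gives the following.

**Corollary 1.** *For all $m,n\ge1$, $\tau>0$, and $\eta\ge0$, a nonempty $C^3$-open set of games has a singular attractor. At a singular attractor, $D_1^2f$ can be any symmetric matrix, and the eigenvalues of $D_2^2f$ on $e^\perp$ can have any signs.*

### 3.2 Classification of Limits

We say that a trajectory *settles* if it converges and $Df$ is bounded along it. Boundedness of $Df$ is also part of the standing assumptions of [8]. Settling is equivalent to what one would observe as convergence in practice.

**Proposition 4.** *Under Assumption 1, the following are equivalent for a trajectory:*

*(i) it is bounded and $V(x(t))\to0$;*

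*(ii) it settles;*

*(iii) it converges to a point at which $\dim\ker H\le1$.*

*Its limit is then a critical point of $f$ or a singular rest point.*

*Proof.* The limit of any convergent trajectory lies in $\mathcal M$, since $\dot x_2=D_2f$ converges and must tend to zero. By A1a, near each point of $\mathcal M$ we have $\|B\nu\|+\|H\nu\|\ge c\|\nu\|$ for some $c>0$. Since $Bv=Df-D_1f$ and $Hv=D_2f$, a bound on $Df$ gives a bound on $v$ there.

(i)⇒(ii). Every accumulation point lies in $\mathcal M$ and satisfies (2), with $v^*$ a subsequential limit of $v(x(t))$. It is thus a critical point or a singular rest point. These points are countable by A1b, A1c, and Lemma 3. The set of accumulation points is connected, so it is a singleton.

(ii)⇒(iii). Let $v^*$ be a subsequential limit of $\int_j^{j+1}v(x(t))\,dt$. Since $x(j+1)-x(j)\to0$, averaging (1) over $[j,j+1]$ gives (2) at the limit. Now apply A1b or A1c.

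(iii)⇒(i). If the limit $x^*$ lies in $\Omega$, continuity gives $V(x^*)=0$. Otherwise, use the decomposition (4) with $v^*$ replaced by $0$. Then $X(x^*)=(-\tau D_1f,0)$, and $Y(x^*)\ne0$ by A1a.

Let $s$ consist of $d-1$ independent first integrals of $Y$. Both $s$ and $\dot s=Ds\,X$ converge along the trajectory, so $Ds\,X=0$ at $x^*$. Hence $X(x^*)$ is a multiple of $Y(x^*)$, which gives (2). By A1b, $D_1f(x^*)\ne0$, so $x^*$ is a singular rest point. Lemmas 1 and 2 now give (i). ∎

**Theorem 2.** *Suppose Assumption 1 holds. Outside a null set of initial conditions, every settling trajectory converges to one of the following:*

1. *a stable critical point, which for $\eta=0$ is a differential Stackelberg equilibrium;*
2. *a singular rest point whose leading eigenvalue is real and positive.*

*Conversely, each such point is the limit of settling trajectories from a nonempty open set. If $n=1$ or $m\le2$, every convergent trajectory settles.*

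*Proof.* By Proposition 4, the possible limits are the countably many critical points and singular rest points. Those not on the list have null basins, by the stable manifold theorem and Theorem 1(b). The converse follows from linear stability, Theorem 1(a), and Lemma 2. The last statement follows from A1d and Proposition 4(iii). ∎

**Remark 1.** Damping the inverse, in the spirit of [16], removes the second kind of limit. Take $\eta=0$ and replace $v$ by $(H^2+\|\nabla f\|^2I)^{-1}HD_2f$. Under A1b the new field is smooth on $\mathbb R^d$. Its zeros are the critical points of $f$, with unchanged Jacobians. Hence, outside a null set of initial conditions, its convergent trajectories end at differential Stackelberg equilibria.

### 3.3 High-Probability Guarantees

One might expect noise or discretization to carry the iterates across the pole. Consider
$$x_{k+1}=x_k+\gamma_k\big(V(x_k)+\varepsilon_{k+1}\big),\qquad\gamma_k=\gamma/k,\qquad k\ge k_0, \tag{6}$$
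where $\{\varepsilon_k\}$ is a uniformly bounded martingale difference sequence. These stepsizes satisfy $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

**Theorem 3.** *Let $x^*$ be a non-degenerate singular attractor with leading eigenvalue $\mu$, and suppose $0<\gamma\mu<\rho<1/2$. There are a nonempty open set $U$ and constants $C,c>0$ such that, for each $x\in U$ and all sufficiently large $k_0$,*
$$\mathrm P\big(x_k\to x^*\mid x_{k_0}=x\big)\ge1-C\exp\big(-c\,k_0^{1-2\rho}\big).$$

The proof is in Appendix B. The distance to the pole decays more slowly than the accumulated future noise, so the cone of Theorem 1 still traps the iterates.

## 4 Examples

### 4.1 A Game Solved by Simultaneous Gradient Play

Let
$$f(x)=\tfrac12x_1^2+x_1x_2-\psi(x_2),\qquad\psi(y)=6y^2-3y^3+\tfrac12y^4.$$
Here $y\psi'(y)\ge y^2$ and $\psi''(y)=6(y-1)(y-2)$. The origin is the only critical point, and it is a global Nash and Stackelberg equilibrium. For $0\le\eta<3/2$, let
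$$y_\eta=\tfrac32+\sqrt{\tfrac14-\tfrac\eta6}$$
be the larger root of $\eta+\psi''$.

**Proposition 5.** *For every $\tau>0$, simultaneous gradient play $\dot x=(-\tau D_1f,D_2f)$ converges exponentially to the origin from every initial condition. In contrast, every solution of (1) with $x_2(0)>y_\eta$ exists for all time and settles at $(\psi'(y_\eta),y_\eta)$.*

*Proof.* Under simultaneous play, $x_1^2/(2\tau)+x_2^2/2$ has derivative $-x_1^2-x_2\psi'(x_2)\le-\|x\|^2$.

For (1), put $p=\dot x_2=x_1-\psi'(x_2)$. Let $\Gamma$ be a primitive of $\tau+\psi''+\tau/(\eta+\psi'')$ on $(y_\eta,\infty)$. Then $\Gamma\to-\infty$ at $y_\eta$, $\Gamma\to+\infty$ at infinity, and
$$\dot p=-\Gamma'(x_2)\,p-\tau\big(x_2+\psi'(x_2)\big). \tag{7}$$
With $Q=p+\Gamma(x_2)$, we obtain
$$\dot x_2=Q-\Gamma(x_2),\qquad\dot Q=-\tau\big(x_2+\psi'(x_2)\big)\le-\tau.$$
Since $Q$ decreases, $x_2$ is bounded above, and so $\dot Q$ is bounded. On bounded time intervals $Q$ is therefore bounded below, which keeps $x_2$ away from $y_\eta$. Thus the solution exists for all time.

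Since $Q\to-\infty$, we have $x_2\to y_\eta$. Then $\Gamma'(x_2)\to+\infty$, and (7) gives $p\to0$. The limit is a singular rest point with $\delta=1$, so Lemma 2 applies. ∎

For $\eta=0$, the half-plane $x_2>2$ is drawn to $(4,2)$, where $D_1f=6$. This half-plane contains the follower's exact global best response to every large $x_1$. For $0<\eta<3/2$, the limit is a strict local *minimum* of the follower's payoff.

### 4.2 Random Games with Scalar Actions

Let $m=n=1$ and $\eta=0$. In this subsection, subscripts denote partial derivatives. A point with $f_2=f_{22}=0$ is a non-degenerate singular rest point exactly when the numerator and denominator of
$$J=\frac{BL_{22}}{L_{12}}=-\frac{f_1\,f_{12}\,f_{222}}{f_{12}^2-f_1f_{122}} \tag{8}$$
in its last form are nonzero. This expression is independent of $\tau$ and odd in $f$. Hence every generic fold of the reaction curve is an attractor in exactly one of the games $f$ and $-f$.

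**Theorem 4.** *Let $f$ be a smooth, nonconstant, centered, stationary, isotropic Gaussian field on $\mathbb R^2$, and let $\lambda_{2j}=\operatorname{Var}(\partial_2^jf)$. Let $N_{\rm sing}$ and $N_{\rm eq}$ be the expected numbers per unit area of singular attractors and differential Stackelberg equilibria. For $\eta=0$ and every $\tau>0$,*
$$\frac{N_{\rm sing}}{N_{\rm eq}}=\frac3\pi\sqrt{\frac{\lambda_2\lambda_6}{\lambda_4^2}-1}\ \ge\ \frac1\pi.$$
*The bound is attained. For the squared exponential covariance, the ratio is $\sqrt6/\pi\approx0.78$.*

*Proof.* The averages of $\cos^2$, $\cos^4$, and $\cos^6$ on the circle are $\frac12$, $\frac38$, and $\frac5{16}$. Cauchy–Schwarz for the radial spectral measure therefore gives $\lambda_2\lambda_6/\lambda_4^2\ge10/9$. Equality holds when the spectral measure is supported on a circle. Isotropy also gives $\operatorname{Var}f_{12}=\operatorname{Cov}(f_{11},f_{22})=\sigma^2$, where $\sigma^2=\lambda_4/3$.

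By reflection symmetry, the four groups $(f_1,f_{122})$, $(f_2,f_{222})$, $(f_{11},f_{22})$, and $f_{12}$ are independent at a point. Given $f_2=0$, the variance of $f_{222}$ is $\lambda_6-\lambda_4^2/\lambda_2>0$. By the Kac–Rice formula (Appendix A.3), the zeros of $(f_2,f_{22})$ have density
$$\frac{\mathbb E\big[\,|f_{12}f_{222}|\ \big|\ f_2=f_{22}=0\big]}{2\pi\sqrt{\lambda_2\lambda_4}}=\frac{\sqrt{\lambda_2\lambda_6-\lambda_4^2}}{\sqrt3\,\pi^2\lambda_2}.$$
Under this conditioning, (8) is almost surely finite and nonzero, and its law is invariant under $f\mapsto-f$. The weighted formula shows that almost surely all these zeros are non-degenerate, and that those with $J>0$ have half the density. By Theorem 1, this half is $N_{\rm sing}$.

The equilibria are the critical points with $\det D^2f<0$ and $f_{22}<0$. By symmetry they make up half of the saddles, whose density is classical [15]. To compute it, write $\det D^2f=S^2-T$, where
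$$S=\tfrac12(f_{11}+f_{22}),\qquad T=\tfrac14(f_{11}-f_{22})^2+f_{12}^2.$$
Here $S\sim\mathcal N(0,2\sigma^2)$, and $T$ is an independent exponential variable with mean $2\sigma^2$. Hence
$$N_{\rm eq}=\frac{\mathbb E(T-S^2)^+}{4\pi\lambda_2}=\frac{2\sigma^2/\sqrt3}{4\pi\lambda_2}=\frac{\lambda_4}{6\sqrt3\,\pi\lambda_2}.$$
Dividing gives the formula. The standard squared exponential covariance has $(\lambda_2,\lambda_4,\lambda_6)=(1,3,15)$. ∎

### 4.3 Related Learning Rules

**Warm-started inverses.** Single-loop methods such as [6] track $v$ by $\dot v=\alpha(D_2f-Hv)$ instead of inverting $H$. The enlarged system is smooth, and (2) makes $(x^*,v^*)$ an ordinary equilibrium of it. Take
$$f=ax_1+\tfrac12x_1^2+x_1x_2-\tfrac16x_2^3,\qquad\eta=0,\qquad0<a\le\tau.$$
At $(x,v)=(0,-a)$ the characteristic polynomial is
$$\lambda^3+\tau\lambda^2+\tau(1+\alpha)\lambda+\tau\alpha a.$$
By the Routh–Hurwitz criterion, this non-critical point is exponentially stable for every $\alpha>0$. It remains so under sufficiently small constant stepsizes.

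**Follow-the-Ridge.** The continuous-time form of the method in [20] is
$$\dot x_1=-\tau D_1f,\qquad\dot x_2=D_2f+\tau(D_2^2f)^{-1}B^\top D_1f.$$
Take $f=x_2+\frac12x_1^2+x_1x_2+\frac16x_2^3$, and put $s=x_1$ and $w=\tau x_1+(1+\tau)x_2$. The dynamics take the form (3), with
$$F=-\frac{\tau(s+w)}{1+\tau},\qquad\ell=\frac{\tau s-w}{(1+\tau)^2}.$$
By the proof of Theorem 1(a), an open set converges to the origin, where $D_2f=1$.

## 5 Conclusion

In a generic zero-sum game, the Stackelberg dynamics settle at two kinds of points, and an analysis of critical points sees only one of them. The other kind is identified by the reduced Jacobian and is common in scalar random games.

The classification concerns settling trajectories. It does not describe cycles, solutions that reach a pole in finite time, or convergence with unbounded updates when $m\ge3$ and $n\ge2$. Theorem 3 covers a fixed learning rate ratio and stepsizes $\gamma/k$, and we make no claim about (6) under other schedules.

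## A Mathematical Preliminaries

### A.1 Proofs of Propositions 1 and 2

Write $\beta=Be=-D_1f/\|v^*\|\neq0$, so that $b=(\beta,0)$.

*Proof of Proposition 1.* After reflecting $x_2$ if necessary, $e=1$. The tangent space of $\mathcal M$ is $T=\beta^\perp\times\mathbb R$, and the Hessian of $f|_{\mathcal M}$ is the restriction $L_T$ of the form $L$ to $T$. Projection along $b$ identifies $q^\perp$ with $T$ and turns $J$ into a map $\hat J$.

Let $\Pi$ be the orthogonal projection onto $\beta^\perp$. For $\xi=u+\sigma b\in q^\perp$ with $u\in T$, we have $(L\xi)_2=0$ and $\hat Ju=(\tau\Pi(L\xi)_1,\,-\sigma\|\beta\|^2)$. Hence
$$L_T=M\hat J,\qquad M=\begin{bmatrix}I/\tau&\Pi L_{11}\beta/\|\beta\|^2\\0&\delta/\|\beta\|^2\end{bmatrix}.$$
For small $\tau$ we have $M+M^\top\succ0$. Either condition in the proposition makes $\hat J$ invertible, and then
$$L_T\hat J+\hat J^\top L_T=\hat J^\top(M+M^\top)\hat J\succ0.$$
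Lyapunov's matrix theorem gives the equivalence. ∎

*Proof of Proposition 2.* Adding a cubic form leaves $B$, $H$, and $v^*$ unchanged. Every quadratic form is the derivative of some cubic form in the direction $(0,v^*)$, so we may prescribe $L$ freely. The hypothesis forces $H$ to have simple spectrum, so its kernel is a line.

Write each $\xi\in\mathbb R^d$ uniquely as
$$\xi=(\alpha+\sigma\beta,\ H^\dagger B^\top\alpha+\zeta),\qquad\alpha\in\beta^\perp,\quad\sigma\in\mathbb R,\quad\zeta\in\mathbb R^n.$$
Define $L$ by
$$\xi^\top L\xi=\alpha^\top S\alpha+2\sigma\,e^\top\zeta+\zeta^\top Q\zeta,$$
where $S$ and $Q$ are symmetric. The vector $k=Qe$ is arbitrary. We have $q^\top\xi=\sigma+k^\top\zeta$, so $\delta=1$ and $(\alpha,\zeta)$ are coordinates on $q^\perp$.

For $\alpha'\in\beta^\perp$,
$$\langle\alpha',(A\xi)_1\rangle=\tau\,(\alpha',H^\dagger B^\top\alpha')^\top L\xi=\tau\,\alpha'^\top S\alpha.$$
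For $\xi\in q^\perp$ with $\alpha=0$, we have $(A\xi)_2=J_0\zeta$, where $J_0=H-\eta I+B^\top\beta\,k^\top$. Thus $J$ is block triangular with diagonal blocks $\tau S$ and $J_0$.

By pole placement (Appendix A.3), choose $k$ so that $J_0$ has eigenvalues $\mu_1,\dots,\mu_n$. Assign the remaining eigenvalues to $\tau S$. Then (N1) and (N2) hold.

The leading eigenvector has $\alpha=0$ and satisfies
$$(H-\eta I-\mu_1I)\zeta=-(k^\top\zeta)B^\top\beta.$$
By the choice of $\mu_1$, $k^\top\zeta\ne0$. Pairing with $e$ gives $(\eta+\mu_1)e^\top\zeta=(k^\top\zeta)\|\beta\|^2\ne0$, which is (N3). ∎

### A.2 Proof of Proposition 3

The 3-jets at which Assumption 1 fails form a semialgebraic set $\Sigma$. It suffices to show that its codimension exceeds $d$. Indeed, $P$ is determined smoothly by a point $x$ and the 3-jet of $f+P$ at $x$. The bad polynomials then form a smooth image of $\mathbb R^d\times\Sigma$, whose dimension is too small to cover a set of positive measure.

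*A1a.* For a fixed unit vector $e$, the equations $D_2f=0$, $Be=0$, and $He=0$ have codimension $m+2n$. Varying $e$ leaves codimension at least $d+1$.

*A1b.* Besides the $d$ equations $\nabla f=0$, failure requires $\det H=0$ or two eigenvalues of $DV$, possibly equal, that sum to zero. After clearing denominators, this is a polynomial condition on $D^2f$. It does not hold at $D^2f=\operatorname{diag}(I,-I)$.

*A1d.* Symmetric matrices of corank at least two have codimension three. Together with $D_2f=0$, this gives codimension $n+3>d$.

*A1c.* For fixed $v^*\ne0$, the equations (2) define an affine space of jets of codimension $m+2n=d+n$. Since $v^*$ has $n$ parameters, it suffices to show that the degenerate jets lie in a proper algebraic subset of this space. On it, $B$ and the symmetric matrices $H,L$ are arbitrary subject to $He=0$. Condition (N1) clearly holds off a proper algebraic subset, and there the characteristic polynomial of $J$ depends rationally on the jet.

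Condition (N2) holds if the eigenvalue sums $\mu_i+\mu_j$, $i\le j$, are nonzero and pairwise distinct. This is the non-vanishing of a symmetric polynomial in the eigenvalues, hence of a rational function of the jet. By Proposition 2, that function is not identically zero.

Condition (N3) holds if $e^\top\xi_2\neq0$ for every eigenvector. This is the non-vanishing of an observability determinant, which is again rational, so one example suffices. Choose orthonormal bases containing $e$ and a unit vector $\beta$. Take $B=\beta e^\top$, and take $L_{11}$ and $H$ diagonal so that
$$\Lambda=\operatorname{diag}(\tau L_{11},\,H-\eta I)$$
has distinct entries. Choose $q=(q_1,q_2)$ with no zero entry, and set $L_{12}=q_1e^\top$ and $L_{22}e=q_2$. Then (N1) holds.

Suppose $J\xi=\mu\xi$ with $\xi\ne0$ and $e^\top\xi_2=0$. The component of this equation along $(0,e)$ gives $\beta^\top\xi_1=0$, and so $A\xi=\Lambda\xi$. Now $(\Lambda-\mu I)\xi$ is a multiple of $b$ with zero component along $b$, so it vanishes. Thus $\xi$ is a multiple of a coordinate vector, contradicting $q^\top\xi=0$. ∎

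### A.3 Results Used from the Literature

**Takens' theorem** [19], with one hyperbolic direction. Let $Z$ be a smooth field with $Z(0)=0$ and $DZ(0)=\operatorname{diag}(0,\dots,0,-1)$. For every finite $r$, there is a $C^r$ chart near $0$ in which $Z$ reads $\sigma'=Z^c(\sigma)$, $u'=-\lambda(\sigma)u$, with $\lambda(0)=1$. The non-resonance hypothesis is automatic in this case.

**Hartman's theorem** [10]. A $C^2$ field near a zero whose eigenvalues all have negative real part is conjugate to its linearization by a local $C^1$ diffeomorphism tangent to the identity.

**Pole placement** [21]. If no eigenvector of a symmetric matrix $M$ is orthogonal to $u$, then every real monic polynomial of the appropriate degree is the characteristic polynomial of $M+uk^\top$ for some $k$.

**Kac–Rice formula** [1, Chapter 6]. Let $Z$ be a pair of derivatives of a smooth stationary Gaussian field on $\mathbb R^2$, and suppose $Z(0)$ has a density $p$. The expected number per unit area of zeros of $Z$ at which the 3-jet of the field lies in an open set $O$ is
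$$p(0)\,\mathbb E\big[\,|\det DZ(0)|\,\mathbf 1_O\ \big|\ Z(0)=0\big].$$

## B Extended Analysis

*Proof of Theorem 3.* Use the chart $z=(a,y,w)$ and the sets $K\subset K'$ from Theorem 1(a), with $\theta$ small depending on $\gamma$ and $\rho$. Let $U$ be the interior of $K$. Write $\tilde V$ for the field (3), which is bounded on $K'$ by (5).

Let $N$ be the first index at which the iterate is outside $K'$. Put $\Delta_k=z_{k+1}-z_k-\gamma_k\tilde V(z_k)$ for $k<N$, and $\Delta_k=0$ otherwise. For large $k_0$, these iterates all lie in the chart. By Taylor's formula, $\Delta_k$ is a martingale difference of size $O(1/k)$ plus a term of size $O(1/k^2)$.

The tails $T_k=\sum_{i\ge k}\Delta_i$ therefore converge almost surely. For large $k$, the Azuma–Hoeffding inequality gives
$$\mathrm P\big(\|T_k\|>k^{-\rho}\big)\le2d\exp\big(-c'k^{1-2\rho}\big).$$
By a union bound, $\|T_k\|\le k^{-\rho}$ for all $k\ge k_0$ with the probability stated in the theorem. We argue deterministically on this event.

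Set $\hat z_k=z_k+T_k$, so that $\hat z_{k+1}=\hat z_k+\gamma_k\tilde V(z_k)$ for $k<N$. We prove by induction that
$$k\le N,\qquad\hat z_k\in K,\qquad\hat a_k\ge\theta^{-3}k^{-\rho}. \tag{9}$$
This holds at $k_0$ when $k_0$ is large, since $x\in U$.

Suppose (9) holds at $k$. Then $\|T_k\|\le\theta^3\hat a_k$, so $z_k\in K'$ and $k<N$. Moreover, $\ell_k=\ell(z_k)$ lies in $[\hat a_k/2,\,2\hat a_k]$, and hence $\gamma_k\le\ell_k$ for large $k_0$. From (5),
$$\begin{aligned}
\hat a_{k+1}&=\hat a_k\big(1-\gamma_k(\mu+O(\theta^2))\big),\\
\|\hat y_{k+1}\|&\le\big(1-\gamma_k(\mu+\kappa)\big)\theta\hat a_k+O(\gamma_k\theta^2\hat a_k),\\
|\hat w_{k+1}|&\le(1-\gamma_k/\ell_k)\,\theta^2\hat a_k+O(\gamma_k\theta^3)\le\theta^2\hat a_k-\tfrac12\gamma_k\theta^2+O(\gamma_k\theta^3).
\end{aligned}$$
For small $\theta$, the first two lines give $0<\hat a_{k+1}\le\hat a_k$ and $\|\hat y_{k+1}\|\le\theta\hat a_{k+1}$. Since $\hat a_k-\hat a_{k+1}=O(\gamma_k\theta^3)$, the third gives $|\hat w_{k+1}|\le\theta^2\hat a_{k+1}$. Thus $\hat z_{k+1}\in K$.

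Let $\rho'=(\gamma\mu+\rho)/2$. For small $\theta$ and large $k$,
$$\frac{\hat a_{k+1}}{\hat a_k}\ge1-\frac{\rho'}k\ge\Big(\frac k{k+1}\Big)^{\rho},$$
which completes the induction.

Finally, $\hat a_{k+1}\le(1-\gamma_k\mu/2)\hat a_k$ and $\sum\gamma_k=\infty$, so $\hat z_k\to0$. Since $T_k\to0$, we conclude that $x_k\to x^*$. ∎
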